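\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ber}{\int d\psi\,d\bar\psi\;}

\begin{document}

\title{\bf Column-by-Column Bosonization\\ of Fermionic Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Paniak and Szabo that the adjoint fermion one-matrix model is equivalent, at every finite $N$, to a unitary matrix model of Penner type. The columns of the nilpotent matrix $\bar\psi\psi$ are traded one at a time for those of a unitary matrix. The Penner term arises as a Berezin Jacobian, and the same induction produces the normalization constant. No eigenvalues, characters or analytic continuation are used. The proof covers partition functions and polynomial observables for all polynomial potentials. It also covers power series potentials, provided that their coefficients are absolutely summable or that the unitary integral is taken term by term.
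\end{abstract}

\section{Introduction and Summary}

Matrix integrals are a standard means of summing over discretized surfaces, and most methods for solving them begin by passing to eigenvalues. This step is unavailable when the matrix elements anticommute. The basic example is the adjoint fermion one-matrix model of Makeenko and Zarembo \cite{mz},
\begin{equation}
Z_N=\ber\e^{N\tr V(\bar\psi\psi)}\ ,\qquad V(z)=\sum_{k=1}^K\frac{g_k}{k}\,z^k\ ,
\label{ZN}
\end{equation}
in which $\psi$ and $\bar\psi$ are $N\times N$ matrices of independent Grassmann variables and $K\le\infty$. Early work on it relied on loop equations, which agree order by order in $1/N$ with those of a Hermitian Penner model \cite{mz,akm,ss}.

Paniak and Szabo \cite{ps} found a bosonic description which is exact at every finite $N$. With Haar measure $[dU]$ of total mass one, and with the sign of the Berezin measure fixed as in section 2.1, their theorem reads
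\begin{equation}
Z_N=\prod_{n=1}^{N}\frac{(N+n-1)!}{(n-1)!}\ \int\limits_{U(N)}[dU]\;\e^{N\tr\left(V(U)-\log U\right)}\ .
\label{main}
\end{equation}
Their orthogonal polynomial solution and their study of integrability are both built on this equivalence. To derive it they rewrite (\ref{ZN}) as a Hermitian two-matrix model, apply the Itzykson--Zuber formula, reduce the result to a Toeplitz determinant, and convert the determinant into a group integral.

Equation (\ref{main}) is an instance of a more general bosonization formula, and this is the statement that we prove. Let $N,M\ge1$, let $\bar\psi$ be of size $N\times M$, and let $\psi$ be of size $M\times N$. Then, for every complex polynomial $f$ in the entries of an $N\times N$ matrix,
\begin{equation}
\boxed{\ \ber f(\bar\psi\psi)=C_{N,M}\int\limits_{U(N)}[dU]\;\frac{f(U)}{(\det U)^{M}}\ }
\label{bos}
\end{equation}
where
\begin{equation}
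C_{N,M}=c_1c_2\cdots c_N\ ,\qquad c_n=\frac{(M+n-1)!}{(n-1)!}\ .
\label{const}
\end{equation}
No invariance is required of $f$.

Formula (\ref{bos}) is itself known. It appears in the work of Kawamoto and Smit on strongly coupled lattice gauge theory \cite{ks}, and it is closely related to a group integral of Creutz \cite{creutz}. It is also the purely fermionic case of superbosonization \cite{lsz,sommers,ba,as}. The shortest earlier proof that we know has two parts; Sommers \cite{sommers} gives a concise account of the method in the orthogonal symmetry class. The first part shows that the two sides are proportional. One reduces to $f(A)=\e^{\tr JA}$, absorbs a unitary source $J$ into the Haar measure, and continues analytically in $J$. Schur orthogonality can be used instead \cite{as}. The second part finds the constant, which amounts to computing
\begin{equation}
\int\limits_{U(N)}[dU]\;\frac{\e^{\tr U}}{(\det U)^{M}}\ .
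\label{old}
\end{equation}
This is the harder part. It can be done with the Weyl integration formula followed by a Selberg-type integral or a determinant evaluation, with characters and a dimension formula, or with the Cayley identity for derivatives of determinants \cite{css}.

The proof given here replaces both parts by one change of variables. A reproducing formula on the sphere exchanges the first column of $\bar\psi\psi$ for a unit vector. We rotate that vector to the first coordinate axis, which costs a Jacobian $(\det U)^{-M}$. Fermi statistics then removes the rest of the first row, and what remains is the same integral with $N-1$ in place of $N$. The whole induction is the five lines (\ref{s1})--(\ref{s5}), and the constant comes out with it. The only ordinary integral to be evaluated is that of a monomial over a sphere.

The ingredients are classical. The reproducing formula is a homogeneous component of the Cauchy formula for the ball \cite{rudin}. Building a Haar unitary matrix from a unit vector and an element of $U(N-1)$ is the subgroup algorithm \cite{ds}, which was used in \cite{bhny} to obtain moments of characteristic polynomials without the Selberg integral. For commuting variables, successive rotations give a well-known derivation of the Wishart distribution \cite{wijsman}. Our contribution is to carry out such a recursion on the nilpotent matrix $\bar\psi\psi$, which to our knowledge has not been done before. We deal only with finite $N$. The discussion of the double scaling limit in \cite{ps} rests on further assumptions and is not revisited.

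Section 2 contains the proof of (\ref{bos}), which uses none of the results cited above. In section 3 we deduce (\ref{main}), including the case $K=\infty$, and the equality of correlation functions. Appendix A treats the Gaussian model, where the integral (\ref{old}) is obtained as a consequence.

\section{Unitary Representation of the Grassmann Integral}

In this section we record two properties of the Berezin measure and one property of the sphere, and then combine them to prove (\ref{bos}). The integer $M$ is fixed throughout.

\subsection{Berezin Measure}

The Grassmann generators are $\bar\psi_{ia}$ and $\psi_{ai}$, with $1\le i\le N$ and $1\le a\le M$. The Berezin integral extracts the coefficient of the top monomial $\prod_{i,a}(\bar\psi_{ia}\psi_{ai})$. Since it is a linear functional on a finite-dimensional space, it commutes with integration over $U(N)$. We write
\begin{equation}
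X=\bar\psi\psi\ ,\qquad X_{ij}=\sum_{a=1}^M\bar\psi_{ia}\psi_{aj}\ ,
\end{equation}
and denote the columns of $X$ by $x_1,\dots,x_N$. The entries of $X$ are even, so they commute and $f(X)=f(x_1,\dots,x_N)$ is well defined.

For a complex $N\times N$ matrix $A$, the substitution $\bar\psi\mapsto A\bar\psi$ preserves degrees and multiplies each of the $M$ products $\bar\psi_{1a}\cdots\bar\psi_{Na}$ by $\det A$. Hence every element $G$ of the Grassmann algebra satisfies
\begin{equation}
\ber G(A\bar\psi,\psi)=(\det A)^M\ber G(\bar\psi,\psi)\ .
\label{jac}
\end{equation}
Next, $X_{11}$ is a sum of $M$ commuting terms whose squares vanish, so that
\begin{equation}
\frac{(X_{11})^M}{M!}=\prod_{a=1}^M(\bar\psi_{1a}\psi_{a1})\ .
\label{pauli}
\end{equation}
Under the integral this product acts as a delta function. It sets the variables $\bar\psi_{1a}$ and $\psi_{a1}$ to zero in the rest of the integrand, and its own integral over them is one.

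\subsection{Spherical Averages}

Let $du$ be the uniform probability measure on the unit sphere of $\mathbb C^N$. For multi-indices $\alpha$ and $\beta$ with $|\alpha|=M$ we have
\begin{equation}
c_N\int du\;\bar u^\alpha u^\beta=\alpha!\,\delta_{\alpha\beta}\ .
\label{mom}
\end{equation}
Indeed, the right-hand side is the average of $\bar z^\alpha z^\beta$ with the Gaussian weight $\pi^{-N}\e^{-|z|^2}$ on $\mathbb C^N$. In polar coordinates $z=\sqrt t\,u$, this average is the spherical integral times a positive radial factor. For $\alpha=\beta$ that factor is $\int_0^\infty dt\;t^{M+N-1}\,\e^{-t}/(N-1)!=c_N$.

Now let $p$ be a polynomial in $N$ variables, and let $p_M$ be its homogeneous part of degree $M$. Since $(u^\dagger x)^M/M!=\sum_{|\alpha|=M}\bar u^\alpha x^\alpha/\alpha!$, equation (\ref{mom}) gives the reproducing formula
\begin{equation}
p_M(x)=c_N\int du\;\frac{(u^\dagger x)^M}{M!}\;p(u)\ .
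\label{rep}
\end{equation}
It holds monomial by monomial. The entries of $x$ and the coefficients of $p$ may therefore be even elements of the Grassmann algebra.

\subsection{Recursion in the Matrix Dimension}

We prove (\ref{bos}) for all $f$ by induction on $N$. Let $u=Ue_1$ be the first column of $U\in U(N)$. By invariance of the Haar measure it is uniformly distributed on the sphere. Let $\bar\psi'$ be $\bar\psi$ without its first row and let $\psi'$ be $\psi$ without its first column, so that $X'=\bar\psi'\psi'$ is the lower right block of $X$ of size $N-1$. Writing $1\oplus X'$ for the block diagonal matrix, we have
\begin{align}
\ber f(X)
&=c_N\int\limits_{U(N)}[dU]\ber\frac{(u^\dagger x_1)^M}{M!}\;f(u,x_2,\dots,x_N)
\label{s1}\\
&=c_N\int\limits_{U(N)}\frac{[dU]}{(\det U)^M}\ber\frac{(X_{11})^M}{M!}\;f(Ue_1,Ux_2,\dots,Ux_N)
\label{s2}\\
&=c_N\int\limits_{U(N)}\frac{[dU]}{(\det U)^M}\int d\psi'\,d\bar\psi'\;f\bigl(U(1\oplus X')\bigr)
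\label{s3}\\
&=C_{N,M}\int\limits_{U(N)}\frac{[dU]}{(\det U)^M}\int\limits_{U(N-1)}\frac{[dW]}{(\det W)^M}\;f\bigl(U(1\oplus W)\bigr)
\label{s4}\\
&=C_{N,M}\int\limits_{U(N)}\frac{[dU]}{(\det U)^M}\;f(U)\ .
\label{s5}
\end{align}

For (\ref{s1}), note that the $M$ variables $\psi_{a1}$ occur only in the column $x_1$, which is linear in them. Only the part of $f$ of degree $M$ in $x_1$ can therefore contribute, and we express that part by (\ref{rep}).

For (\ref{s2}), we apply (\ref{jac}) with $A=U$. Each $x_j$ becomes $Ux_j$, and $u^\dagger x_1$ becomes $e_1^\dagger U^\dagger Ux_1=X_{11}$.

For (\ref{s3}), we integrate over $\bar\psi_{1a}$ and $\psi_{a1}$ using (\ref{pauli}). This sets $X_{12},\dots,X_{1N}$ to zero, which turns the matrix $(e_1,x_2,\dots,x_N)$ into $1\oplus X'$. If $N=1$, no Grassmann variables remain and (\ref{s3}) is already (\ref{bos}). This starts the induction.

For $N>1$, line (\ref{s4}) is the induction hypothesis applied at fixed $U$ to the polynomial $B\mapsto f(U(1\oplus B))$, together with $c_N\,C_{N-1,M}=C_{N,M}$. Its integrand depends only on the product $U(1\oplus W)$. Right invariance of $[dU]$ therefore removes $W$ and gives (\ref{s5}). This completes the proof of (\ref{bos}).\hfill$\square$

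\section{Equivalence of the Matrix Models}

In this section we set $M=N$ and apply (\ref{bos}) to the model (\ref{ZN}), with arbitrary complex couplings $g_k$.

\subsection{Partition Function}

Let $\mathcal O$ be a polynomial in the entries of an $N\times N$ matrix $A$. We expand
\begin{equation}
\mathcal O(A)\;\e^{N\tr V(A)}=\sum_{d\ge0}f_d(A)
\label{exp}
\end{equation}
into homogeneous polynomials of degree $d$, and apply (\ref{bos}) to each $f_d$. The Berezin integral vanishes unless $d=N^2$, and hence so does the unitary integral. Since $(\det U)^{-N}=\e^{-N\tr\log U}$ for every branch of the logarithm, summing over $d$ gives
\begin{equation}
\ber\mathcal O(\bar\psi\psi)\;\e^{N\tr V(\bar\psi\psi)}
=C_{N,N}\int\limits_{U(N)}[dU]\;\mathcal O(U)\;\e^{N\tr\left(V(U)-\log U\right)}\ .
\label{obs}
\end{equation}
This holds for every formal power series $V$ if the right-hand side is integrated term by term. Suppose now that $\sum_k|g_k|/k<\infty$, as is the case for every polynomial potential. The bound $|\tr U^k|\le N$ gives
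\begin{equation}
\sum_{d\ge0}\ \sup_{U(N)}|f_d|\ \le\ \kappa\,\exp\Bigl(N^2\sum_k\frac{|g_k|}{k}\Bigr)\ ,
\end{equation}
where $\kappa$ is the sum of the absolute values of the coefficients of $\mathcal O$. The series (\ref{exp}) then converges uniformly on $U(N)$, and (\ref{obs}) holds with an ordinary integral on the right.

The choice $\mathcal O=1$ is the equivalence (\ref{main}). Its prefactor plays the role of the constant $k_N$ of \cite{ps}. The numerical value of such a constant depends on the mass of the Haar measure and on the ordering in the Berezin measure, and (\ref{const}) gives it for the conventions stated here.

For comparison with \cite{ps}, we note that the Toeplitz form of $Z_N$ now comes last. The Heine--Szeg\H{o} identity \cite{bd} states that $\int[dU]\det a(U)=\det[a_{j-i}]_{i,j=1}^N$ for a continuous function $a$ on the unit circle with Fourier coefficients $a_n$. For summable couplings, write $\e^{NV(z)}=\sum_{n\ge0}b_nz^n$ and take $a(z)=z^{-N}\e^{NV(z)}$. Then (\ref{main}) becomes $Z_N=C_{N,N}\det[b_{N+j-i}]_{i,j=1}^N$.

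\subsection{Correlation Functions}

Whenever $Z_N\ne0$, we may divide (\ref{obs}) by (\ref{main}). The normalized fermionic and unitary averages then satisfy
\begin{equation}
\bigl\langle\mathcal O(\bar\psi\psi)\bigr\rangle_{\rm F}=\bigl\langle\mathcal O(U)\bigr\rangle_{\rm U}
\end{equation}
for every polynomial $\mathcal O$. In particular the multi-trace correlators, for which $\mathcal O(A)=\prod_j\tr A^{p_j}$ with $p_j\ge0$, are the same in the two models, and so are their connected parts. The loop equations of the fermionic model are linear relations among these correlators, so they hold unchanged in the unitary model.

\appendix
\section{The Gaussian Model}

In this appendix we recover the integral on which the earlier normalization rests. Since $\e^{\tr X}=\prod_{i,a}(1+\bar\psi_{ia}\psi_{ai})$, its Berezin integral is one. By (\ref{jac}), the integral of $\e^{\tr JX}$ is then $(\det J)^M$ for every complex matrix $J$. Applying (\ref{bos}) term by term, we find
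\begin{equation}
\int\limits_{U(N)}[dU]\;\frac{\e^{\tr JU}}{(\det U)^M}=(\det J)^M\,\prod_{n=1}^N\frac{(n-1)!}{(M+n-1)!}\ .
\end{equation}
At $J=1$ this evaluates (\ref{old}). At $M=N$ and $J=Ng_1\cdot1$ it shows that both sides of (\ref{main}) equal $(Ng_1)^{N^2}$ for the potential $V(z)=g_1z$. Up to the sign fixed by the ordering of the Berezin measure, this is the Gaussian partition function of \cite{ps}.

\end{document}
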